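# Online Learning of Portfolio Ensembles with Changing Regularizers: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $\alpha$-exp-concave losses and a convex regularizer that may be replaced before every round, as happens when the risk grouping of a portfolio ensemble is recomputed daily. Uziel and El-Yaniv stated a logarithmic regret bound for a fixed regularizer and bounded gradients, and asked about changing groupings. We remove both restrictions and determine the minimax regret, with its leading constant, on every convex body in $\mathbb R^n$. The price of change is a metric entropy in the Hilbert geometry of the body. For regularizers of unrestricted size, the minimax regret is $(\frac{3n}{2\alpha}+o(1))\log T$ on every polytope, and it is linear in $T$ on the disc.

## 1 Introduction

Online portfolio selection [Cover, 1991] judges an investor by growth alone. One way to account for risk is to add a convex penalty on concentrated positions. Uziel and El-Yaniv [2016] apply such a penalty to an ensemble of trading algorithms and learn the ensemble by composite Newton steps. Their main theorem is an $O(\log T)$ regret bound for exp-concave losses plus a fixed convex regularizer.

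The hidden constant in that theorem grows with the gradients of the losses, which are unbounded in portfolio selection. The theorem also does not cover a penalty that follows the market, an extension its authors leave open. In this paper we allow arbitrary gradients and a new penalty in every round, and we prove matching upper and lower bounds.

### 1.1 Online Portfolio Selection

On day $t$, each of $n+1$ sub-algorithms proposes a portfolio of stocks. The proposals form the columns of a matrix $\mathbf P_t$. The ensemble divides its wealth among them according to a vector $w_t$ in the $n$-dimensional probability simplex. The market then reveals a nonnegative vector $\mathbf X_t$ of price relatives, and the ensemble loses
$$f_t(w_t)=-\log\langle \mathbf X_t,\mathbf P_tw_t\rangle .$$
We assume only that some proposal has a positive return. Logarithms are natural unless marked otherwise.

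### 1.2 Risk Reduction by Changing Regularizers

For a collection $\mathcal G$ of groups of coordinates, the group norm $L^{\mathcal G}(w)=\max_{g\in\mathcal G}\sum_{i\in g}|w_i|$ is the largest exposure to one group. An investor who revises the groups and their importance each morning faces the penalty $r_t=\lambda_tL^{\mathcal G_t}$, which is known before trading.

We treat the following general game on a convex body $K\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. In round $t$:

1. The adversary announces a continuous convex function $r_t:K\to\mathbb R$.
2. The player chooses $w_t\in K$.
3. The adversary reveals $f_t:K\to\mathbb R\cup\{\infty\}$, finite on the interior of $K$, such that $e^{-\alpha f_t}$ is concave.

We define
$$\mathbf{Regret}\triangleq\sup_{w_*\in K}\sum_{t=1}^T\big(f_t(w_t)+r_t(w_t)-f_t(w_*)-r_t(w_*)\big).$$
The regularizers have *size* $\Lambda\in[2,\infty]$ if $\alpha(\max_K r_t-\min_K r_t)\le\Lambda$ for all $t$. Let $V_T(K,\Lambda)$ be the minimax regret under this restriction.

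### 1.3 Related Work and Contributions

Without a regularizer, the minimax regret of portfolio selection is $\frac n2\log T+O_n(1)$ [Cover and Ordentlich, 1996; Ordentlich and Cover, 1998]. The order $n\log T$ is now attainable efficiently [Jézéquel et al., 2022; arXiv:2612.38058].

For general exp-concave losses, Hazan et al. [2007] obtained $\frac n\alpha\log T$, up to an additive constant, by exponential weights. Their Newton method has regret $O(n(1/\alpha+GD)\log T)$, where $G$ bounds the gradients and $D$ is the diameter. The coefficient of $\log T$ for the recent Newton method of Bai et al. [2026] also grows with $GD$.

Composite objectives were studied by Duchi et al. [2010], and Johnson and Banerjee [2015] used the group norm for diversification. The closest results to ours are those of Uziel and El-Yaniv [2016] and Wang et al. [2024]. For smooth losses, the latter replace $T$ inside the logarithm by a measure of variation. Both assume a fixed regularizer and bounded gradients.

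Routine adaptations of these methods accept announced regularizers. However, proximal Newton steps retain the factor $GD$, and exponential weights with a uniform prior gives about $\frac n\alpha\log(T\Lambda)$. Neither identifies the optimum or shows whether both dependencies can be removed.

We settle both questions. Shrink $K$ by the factor $1-1/\Lambda$ about its centroid, and let $N_K(\Lambda)$ be the packing number of the result, at a constant scale, in the Hilbert geometry of $K$. Section 2 gives the exact definition.

- For fixed $n$, uniformly over all $K$ and all $\log\Lambda\le T/\log^4T$ (Theorems 1 and 3),
$$\alpha V_T(K,\Lambda)=(1+o(1))\Big(\frac n2\log T+\log N_K(\Lambda)\Big).$$
- On every polytope and for every $\Lambda\in[2,\infty]$ (Theorem 2 and Corollary 3),
$$\alpha V_T(K,\Lambda)=\frac n2\log T+n\log\min\{T,\log\Lambda\}+O_K(\log\log T).$$
- On a Euclidean ball of dimension at least two, $V_T(K,\infty)$ grows at least linearly (Proposition 1).
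- In the setting of Uziel and El-Yaniv, the regret is at most $\frac1\alpha\big(\frac n2\log T+O(n\log(n+1))\big)$, independently of $G$, $D$ and the regularizer (Corollary 1).

The contrast between polytopes and balls resembles the one that Chen et al. [2026] found between one and several dimensions in scale-free linear regression. We credit borrowed techniques where they are used.

## 2 Tilted Ensemble Procedure

Multiplying all $f_t$ and $r_t$ by $\alpha$, we take $\alpha=1$ in the procedure and in all proofs. We place the centroid of $K$ at the origin and write $|\cdot|$ for volume.

Let $\mathcal S$ be the set of nonzero affine functions that are nonnegative on $K$. Write $\dot s$ for the linear part of $s$. For interior points define the metric
$$d(x,y)\triangleq\sup_{s\in\mathcal S}\Big|\log\frac{s(x)}{s(y)}\Big| .$$
The Hilbert metric $d_H(x,y)=\frac12\sup_{s,s'\in\mathcal S}\log\frac{s(x)s'(y)}{s(y)s'(x)}$ satisfies $d_H\le d\le2d_H$.

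For finite $\Lambda$ put $\kappa=1/\Lambda\le\frac12$. Then $N=N_K(\Lambda)$ is the largest number of points of $(1-\kappa)K$ whose pairwise $d$-distances exceed $\log2$.

The *tilted ensemble procedure* (**TEP**) maintains a distribution over a set $\Omega$ of experts. After seeing $r_t$, expert $\omega$ proposes an interior point $W_t(\omega)$ of $K$. Let $r_t^*(c)=\max_{x\in K}(\langle c,x\rangle-r_t(x))$.

> **Algorithm 1: TEP**
>
> 1. Input: a prior $\pi$ on $\Omega$. Initialize $q_1=\pi$.
> 2. For $t=1,\dots,T$, perform lines 3–6.
> 3. **Receive** $r_t$ and $W_t$. Let $c_t$ minimize $\log \mathbb E_{q_t}e^{-\langle c,W_t\rangle}+r_t^*(c)$ over $c\in\mathbb R^n$.
> 4. **Play** $w_t=\mathbb E_{p_t}W_t$, where $dp_t\propto e^{-\langle c_t,W_t\rangle}dq_t$.
> 5. **Receive** $g_t\in\partial f_t(w_t)$ and set $s_t(x)=1-\langle g_t,x-w_t\rangle$.
> 6. **Update** $dq_{t+1}=s_t(W_t)\,dp_t$.

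This is composite mirror descent [Duchi et al., 2010] on distributions, in the style of van der Hoeven et al. [2018]. It charges the regularizer only at the mean of the distribution, so kinks of $r_t$ cost nothing.

For finite $\Lambda$, the experts are the interior points of $K$, with $W_t(u)=u$. Write $\bar u=(1-\kappa)u$ and define
$$E(u)\triangleq\{v:\dot s(v)^2\le s(u)s(\bar u)\ \text{ for all }s\in\mathcal S\},\qquad \pi(du)=\frac{du}{Z\,|E(u)|},\tag{1}$$
where $Z$ is the normalizing constant. This prior takes the place of the Dirichlet$(\frac12)$ prior of Cover and Ordentlich [1996]. It does not depend on $T$.

### 2.1 Regret Analysis

We begin with two known lemmas.

**Lemma 1.** *Let $f$ be an admissible loss, $w$ an interior point, $g\in\partial f(w)$ and $s(x)=1-\langle g,x-w\rangle$. Then $e^{f(w)-f(x)}\le s(x)$ on $K$. In particular, $s\in\mathcal S$.*

*Proof.* The function $F(x)=e^{f(w)-f(x)}$ is concave, so
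$$1+\tau(F(x)-1)\le F(w+\tau(x-w))\le e^{-\tau\langle g,x-w\rangle}.$$
Subtract 1, divide by $\tau$ and let $\tau\downarrow0$. ∎

**Lemma 2.** *Let $S\subset\mathbb R^n$ be a convex body with centroid $0$, and let $\omega_n$ be the volume of the unit ball.*

*(a) $-S\subset nS$. Hence $\max_Ss\le(n+1)s(0)$ for every affine $s$ that is nonnegative on $S$.*

*(b) $|S||S^\circ|\le\omega_n^2$, where $S^\circ$ is the polar body.*

*(c) There is a $C^3$ function $\phi$ on the interior of $S$, with positive definite Hessian, such that*
$$\langle\nabla\phi(x),y-x\rangle\le n,\qquad v^\top\nabla^2\phi(x)v\ge\dot s(v)^2/s(x)^2$$
*for all interior $x$, all $y\in S$, all $v$, and all nonzero affine $s$ that are nonnegative on $S$.*

Parts (a) and (b) are the Minkowski–Radon and Blaschke–Santaló inequalities [Schneider, 2014]. For (c), take an $n$-self-concordant barrier, which exists by Lee and Yue [2021]. The first inequality is a standard property of such barriers. The second says that the Dikin ellipsoid lies in $S$ [Nesterov, 2004, Chapter 4].

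**Lemma 3.** *TEP is well defined. For every distribution $Q$ on $\Omega$,*
$$\sum_{t=1}^T\Big(\mathbb E_Q\log s_t(W_t)+r_t(w_t)-r_t(\mathbb E_QW_t)\Big)\le \mathrm{KL}(Q\|\pi).$$

*Proof.* By Jensen's inequality, the objective in line 3 is at least
$$\max_{x\in K}\langle c,x-\mathbb E_{q_t}W_t\rangle-\max_Kr_t .$$
Since $\mathbb E_{q_t}W_t$ is interior, the objective is coercive and has a minimizer. The gradient of its first term at $c_t$ is $-w_t$. Thus $w_t\in\partial r_t^*(c_t)$, which means $c_t\in\partial r_t(w_t)$. Also $s_t\in\mathcal S$ and $\mathbb E_{p_t}s_t(W_t)=s_t(w_t)=1$, so $q_{t+1}$ is a probability distribution.

By Jensen's inequality again,
$$\log\frac{dp_t}{dq_t}=-\langle c_t,W_t\rangle+\log\mathbb E_{p_t}e^{\langle c_t,W_t\rangle}\ge\langle c_t,w_t-W_t\rangle .$$
Since $c_t\in\partial r_t(w_t)$, the $Q$-expectation of the right side is at least $r_t(w_t)-r_t(\mathbb E_QW_t)$. The sum in the lemma is therefore at most $\mathbb E_Q\log(dq_{T+1}/d\pi)\le\mathrm{KL}(Q\|\pi)$. ∎

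The next lemma controls $Z$. It is an integral counterpart of the packing bound for Dubiner's metric proved by Dai and Prymak [2022]. We give a direct proof with an explicit constant.

**Lemma 4.** *For an interior point $u$ of a convex body $S$, let $E_S(u)$ be the set of $v$ such that $\dot s(v)^2\le s(u)\max_Ss$ for all affine $s$ that are nonnegative on $S$. Then*
$$\int_S\frac{du}{|E_S(u)|}\le(4\sqrt2\,n)^n .$$

*Proof.* Move the centroid of $S$ to $0$ and take $\phi$ from Lemma 2. Define
$$\Psi(u)=\int_0^{1/2}\nabla\phi((1-\tau)u)\,d\tau,\qquad A(u)=\int_0^{1/2}(1-\tau)\nabla^2\phi((1-\tau)u)\,d\tau .$$
The Jacobian of $\Psi$ is $A\succ0$ and the domain is convex, so $\Psi$ is injective. By Lemma 2(c),
$$v^\top A(u)v\ge\frac{\dot s(v)^2}2\int_0^{1/2}\frac{d\tau}{s((1-\tau)u)^2}=\frac{\dot s(v)^2}{4s(u)s(u/2)} .$$
Thus $E_S(u)$ contains the ellipsoid $\{v:v^\top A(u)v\le\frac14\}$, and
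$$1/|E_S(u)|\le2^n\sqrt{\det A(u)}/\omega_n .$$

Let $h(y)=\max_{x\in S}\langle x,y\rangle$, and let $\theta(u)$ be the largest $\theta\le1$ with $u\in(1-\theta)S$. If $x\in(1-\theta)S$, then $x+\theta S\subset S$, so $h(\nabla\phi(x))\le n/\theta$. By sublinearity of $h$,
$$h(\Psi(u))\le n\int_0^1\frac{d\tau}{\max\{\theta(u),\tau\}}=n\log\frac e{\theta(u)} .$$
Consequently
$$\int_Se^{h(\Psi)/(2n)}\le\sqrt e\,|S|\int_0^1 n(1-\theta)^{n-1}\theta^{-1/2}d\theta\le2n\sqrt e\,|S|\le4^n|S| .$$
A change of variables gives
$$\int_Se^{-h(\Psi)/(2n)}\det A\le\int_{\mathbb R^n}e^{-h(y)/(2n)}dy=(2n)^nn!\,|S^\circ| .$$
Cauchy–Schwarz, Lemma 2(b) and $n!\le n^n$ now yield $\int_S\sqrt{\det A}\le(2\sqrt2\,n)^n\omega_n$. ∎

**Theorem 1.** *Let $K$ be any convex body and let the regularizers have size $\Lambda<\infty$. For every $T\ge1$, TEP with the prior (1) satisfies*
$$\alpha\,\mathbf{Regret}\le\frac n2\log T+\log N_K(\Lambda)+n\log(68n)+3 .$$

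*Proof.* **The normalizing constant.** Take $N$ points attaining $N_K(\Lambda)$. For each such point $b$, let
$$S_b=\{u\in K:\tfrac12s(b)\le s(\bar u)\le2s(b)\text{ for all }s\in\mathcal S\}.$$
These compact convex sets cover $K$, by maximality of the packing. Those with empty interior can be ignored.

For $u\in S_b$ we have $s(u)\le2s(\bar u)\le4s(b)$, and hence $\max_{S_b}s\le4s(b)\le8s(\bar u)$. Thus $E_{S_b}(u)\subset\sqrt8\,E(u)$. Lemma 4 gives
$$Z\le N(16n)^n.\tag{2}$$

**The comparator.** Let $u_0$ maximize $\Phi(x)=\sum_t(\log s_t(x)-r_t(x))$ over $K$. By Lemma 1,
$$\mathbf{Regret}\le\sum_tr_t(w_t)+\Phi(u_0).\tag{3}$$
Convexity of $r_t$ gives, for $0<\tau<1$,
$$0\ge\Phi((1-\tau)u_0)-\Phi(u_0)\ge\sum_t\log\Big(1-\tau+\tau\frac{s_t(0)}{s_t(u_0)}\Big)-\tau T\Lambda.\tag{4}$$
Dividing by $\tau$ and letting $\tau\downarrow0$ shows that $\sum_ts_t(0)/s_t(u_0)\le T(1+\Lambda)$.

Now fix $\tau=\kappa/T$ and $u=(1-\tau)u_0$. By (4),
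$$\Phi(u)\ge\Phi(u_0)+T\log(1-\tau)-1\ge\Phi(u_0)-2.$$
Since $s_t(u)\ge s_t(u_0)/2$ and $s_t(\bar u)\le s_t(u)+\kappa s_t(0)$,
$$\sum_t\frac{s_t(\bar u)}{s_t(u)}\le T+2\kappa T(1+\Lambda)\le4T.\tag{5}$$
Moreover, every $s\in\mathcal S$ satisfies $s(u)\ge\tau s(0)$, so $s(\bar u)\le2Ts(u)$.

**The comparison distribution.** Let $\varepsilon=(8T)^{-1/2}$ and let $Q$ be uniform on $u+\varepsilon E(u)$. Its mean is $u$. For $v\in\varepsilon E(u)$ and $s\in\mathcal S$, the last inequality gives $|\dot s(v)|\le s(u)/2$. Hence $u+v$ is interior, $s(u+v)\le\frac32s(u)$ and $s(\overline{u+v})\le\frac32s(\bar u)$. It follows that $E(u+v)\subset\frac32E(u)$. By (2),
$$\mathrm{KL}(Q\|\pi)\le\log Z+n\log\frac3{2\varepsilon}\le\frac n2\log T+\log N+n\log(68n).$$

For $|x|\le\frac12$ we have $\log(1+x)\ge x-x^2$. The symmetry of $E(u)$ and (5) therefore give
$$\sum_t\mathbb E_Q\log s_t\ge\sum_t\log s_t(u)-4T\varepsilon^2=\sum_t\log s_t(u)-\tfrac12 .$$
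Lemma 3 now shows that $\sum_tr_t(w_t)+\Phi(u)\le\mathrm{KL}(Q\|\pi)+\frac12$. Combine this with (3) and $\Phi(u_0)\le\Phi(u)+2$. ∎

To estimate $N$ we use the Macbeath regions
$$M(b)=(K-b)\cap(b-K)=\{v:|\dot s(v)|\le s(b)\text{ for all }s\in\mathcal S\}.$$
If $b+\frac14M(b)$ meets $b'+\frac14M(b')$, then $d(b,b')\le\log\frac53$. These subsets of $K$ are therefore disjoint for the points of a packing. For $b\in(1-\kappa)K$, Lemma 2(a) gives $M(b)\supset\kappa M(0)\supset(\kappa/n)K$. Comparing volumes,
$$N_K(\Lambda)\le(4n\Lambda)^n.\tag{6}$$

**Corollary 1.** *If $r_t=r$ for all $t$, then on every convex body, whatever the size of $r$, the player can guarantee*
$$\alpha\,\mathbf{Regret}\le\frac n2\log T+2n\log(24n)+3 .$$

*Proof.* Let $z$ minimize $r$, and consider the convex body $K'=\{w\in K:r(w)\le r(z)+2\}$. Replacing a comparator $u\notin K'$ by $(u+z)/2$ raises each $f_t$ by at most $\log2$ and lowers $r$ by more than 1. After finitely many such replacements the comparator lies in $K'$. Apply Theorem 1 and (6) on $K'$ with $\Lambda=2$. ∎

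The coefficient $n/2$ cannot be lowered, as portfolio selection with $r=0$ shows [Ordentlich and Cover, 1998].

### 2.2 Regret Analysis for Unbounded Regularizers

Theorem 1 says nothing when $\Lambda=\infty$. In that case the regularizers can make arbitrarily small coordinates matter. We use experts that guess *when* a coordinate of the comparator first matters, and what its value is relative to the scale of that round. Indexing experts by a short list of corrections is an idea of Ben-David et al. [2009].

**Lemma 5.** *Let $\Delta$ be an $n$-dimensional simplex and $T\ge\max\{n,3\}$. There is a family of at most*
$$20(n+1)\big(9(n+1)T^{3/2}\log T\big)^n$$
*strategies, all playing interior points, with the following property. For every sequence $(r_t,f_t)_{t\le T}$ and every interior $u\in\Delta$, some strategy in the family has regret at most $2(n+1)$ against $u$.*

*Proof.* Use barycentric coordinates $w_0,\dots,w_n$. Set $\delta=T^{-1/2}$ and
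$$\Gamma=\{(1+\delta)^j:j=0,1,\dots\}\cap[1,4T^2).$$

**The strategies.** A strategy keeps a set $I$ of *pinned* coordinates, and numbers $l_i>0$ and $\xi_i$ for $i\in I$. To pin $i$ at $l$ means to add $i$ to $I$ and to set $l_i=l$ and $\xi_i=1$. Write
$$x(w)=(w_i/l_i)_{i\in I},\qquad C=\{w\in\Delta:x(w)\in[1,1+\delta]^I\}.$$
The *candidate* in round $t$ is the minimizer over $C$ of
$$r_t(w)+\frac T2\|x(w)-\xi\|^2-\frac1T\sum_{i\notin I}\log w_i.\tag{7}$$
It exists, is unique and is interior whenever $C$ contains an interior point of $\Delta$.

A strategy is specified by an opening and an ordered list of instructions. There are two kinds of opening:

- Pin one coordinate at $1/(1+\delta)$. The list then has at most $n$ instructions.
- Pin two coordinates at values in $\Gamma/(4T^2)$. The list then has at most $n-1$ instructions.

An instruction $(t,i,a)$, with $a\in\Gamma$, is executed in round $t$. It computes the current candidate $w$ and pins $i$ at $aw_i$.

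After all instructions for round $t$, the strategy recomputes the candidate $w$ and plays it. It then forms the function $s$ of Lemma 1 for $f_t$ at $w$, using a fixed rule to select a subgradient. Since $s$ is nonnegative on $\Delta$ and $s(w)=1$, we can write $s(v)=\sum_i\mu_iv_i/w_i$ for a probability vector $\mu$. The strategy replaces $\xi$ by
$$\xi'=x(w)+g/T,\qquad g=(\mu_i/x_i(w))_{i\in I}.$$
Note that $\|g\|\le1$. If an instruction names a pinned coordinate, or if $C$ contains no interior point of $\Delta$, the strategy plays the center from then on.

**Counting.** We have $\#\Gamma\le9\sqrt T\log T\le9T$. There are $\nu=(n+1)T\,\#\Gamma$ possible instructions. The number of strategies is thus at most
$$2(n+1)\nu^n+2(n+1)^2(\#\Gamma)^2\nu^{n-1}\le20(n+1)\nu^n .$$

**A good strategy.** Fix the sequence and $u$. We choose the opening and the instructions so that $u\in C$ at all times.

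If $\max_iu_i\ge1/(1+\delta)$, use the first opening on the largest coordinate. Otherwise the two largest coordinates are at least $\delta/(2n)\ge1/(4T^2)$. In that case use the second opening, rounding them down to the grid.

For a candidate $w$, let $\rho$ be the maximum of 1 and the ratios $u_i/w_i$ with $i\notin I$. While $1<\rho<4T^2$, append an instruction for a coordinate attaining $\rho$, with $a$ equal to $\rho$ rounded down to $\Gamma$. This keeps $u$ in $C$. Each instruction pins a new coordinate, so the list has an admissible length. Every point actually played has $\rho=1$ or $\rho\ge4T^2$.

**Its regret.** Consider the point $w$ played in round $t$, and write $x=x(w)$ and $x^*=x(u)$. First-order optimality in (7) gives
$$r_t(w)-r_t(u)\le\frac T2\big(\|x^*-\xi\|^2-\|x^*-x\|^2\big)+\frac1T\sum_{i\notin I}\Big(1-\frac{u_i}{w_i}\Big).\tag{8}$$

Let $\gamma=\langle g,x^*-x\rangle=\sum_{i\in I}\mu_i(u_i/w_i-1)$. Then $|\gamma|\le\delta<1$, and Lemma 1 gives $f_t(w)-f_t(u)\le\log(\rho+\gamma)$. If $\rho=1$, this is at most $\gamma$. If $\rho\ge4T^2$, then
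$$\log(\rho+\gamma)-\rho/T\le\sqrt\rho-2\sqrt\rho\le-1\le\gamma .$$
At most $n$ coordinates are unpinned, so in both cases
$$f_t(w)-f_t(u)+\frac1T\sum_{i\notin I}\Big(1-\frac{u_i}{w_i}\Big)\le\gamma+\frac nT.\tag{9}$$
Expanding the definition of $\xi'$ gives
$$\gamma\le\frac T2\big(\|x^*-x\|^2-\|x^*-\xi'\|^2\big)+\frac1{2T}.\tag{10}$$

By (8)–(10), the regret of the round is at most $(n+\frac12)/T$ plus the decrease of the potential $\frac T2\|x(u)-\xi\|^2$ in the update. This potential is nonnegative, is zero before the opening, and rises by at most $T\delta^2/2=\frac12$ at each pin. The total regret is at most $n+\frac12+\frac{n+1}2\le2(n+1)$. ∎

**Theorem 2.** *Let $K\subset\mathbb R^n$ be a polytope triangulated into $\sigma$ simplices, and let $T\ge\max\{n,3\}$ be known. For regularizers of unrestricted size, the player can guarantee*
$$\alpha\,\mathbf{Regret}\le\frac{3n}2\log T+n\log\log T+\log\sigma+O(n\log(n+1)),$$
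*where the implied constant is absolute.*

*Proof.* Run TEP with the uniform prior on the strategies of Lemma 5 for all $\sigma$ simplices. By Lemma 1 and Lemma 3 with a point mass $Q$, its regret against each strategy is at most the logarithm of their number. This proves the bound for comparators interior to one of the simplices.

Any other comparator can be moved a fraction $\tau$ of the way to the center of its simplex. This raises each $f_t$ by at most $-\log(1-\tau)$. Since each $r_t$ is continuous, letting $\tau\downarrow0$ completes the proof. ∎

**Corollary 2.** *Consider portfolio ensembles with $r_t=\lambda_tL^{\mathcal G_t}$ and arbitrary groupings $\mathcal G_t$. If $0\le\lambda_t\le\lambda$, the player can guarantee*
$$\mathbf{Regret}\le\frac n2\log T+n\log\log(\lambda+3)+O(n\log(n+1)).$$
*For arbitrary $\lambda_t\ge0$, the bound of Theorem 2 holds with $\sigma=1$.*

*Proof.* The group norm takes values in $[0,1]$ on the simplex, so we may take $\Lambda=\lambda+3$. Here $d(x,y)=\max_i|\log(x_i/y_i)|$. Each point of the shrunken simplex has all coordinates at least $\kappa/(n+1)$, and some coordinate at least $1/(n+1)$. Sorting the coordinates into dyadic intervals gives
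$$N\le(n+1)\big(1+\log_2(n+1)\big)\big(1+\log_2((n+1)\Lambda)\big)^n .$$
Apply Theorems 1 and 2. ∎

### 2.3 Lower Bound

We use the classical relation between logarithmic loss and mutual information [Clarke and Barron, 1994]. A linear regularizer together with an occasional logarithmic loss acts as a Poisson likelihood. With such pairs, the adversary can gradually reveal a hidden point close to the boundary.

**Theorem 3.** *For each $n$ there is $T_0$ such that, for all $T\ge T_0$, all convex bodies $K\subset\mathbb R^n$ and all $2\le\Lambda\le\exp(T/\log^4T)$,*
$$\alpha V_T(K,\Lambda)\ge\Big(1-\frac2{\log T}\Big)\Big(\frac n2\log T+\log N_K(\Lambda)\Big)-2n\log\log T .$$
*Affine regularizers suffice.*

*Proof.* **The hidden point.** Choose $b$ uniformly from a packing attaining $N$. Then choose $u$ uniformly from $b+\frac14M(b)$. Thus $s(u)\ge\frac34\kappa s(0)$ for all $s\in\mathcal S$.

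For $x\in K$ and $0<\zeta\le\frac1{11}$, let
$$B_\zeta(x)=\{v\in K:|s(v)-s(x)|\le\zeta s(v)\text{ for all }s\in\mathcal S\}.$$
If this set meets the regions of both $b$ and $b'$, then $e^{d(b,b')}\le\frac53\cdot\frac{1+\zeta}{1-\zeta}\le2$. So it meets at most one region, and the intersection lies in $x+\frac54\zeta M(b)$. Therefore
$$\Pr(u\in B_\zeta(x))\le(5\zeta)^n/N.\tag{11}$$

**The schedule.** Put
$$\varepsilon=\frac1{\log T},\qquad\beta=\frac\varepsilon{(n+1)^2},\qquad a_n=4(n+1)^6,\qquad J=\lceil4\log\Lambda\rceil .$$
There are stages $j=0,\dots,J$. Their accuracies are $\delta_j=\frac12$ for $j<J$, and
$$\delta_J=\sqrt{2(n+1)a_n(\log^3T)/T}.$$
Stage $j$ lasts $(n+1)m_j$ rounds, where $m_j=\lceil a_n(\log^3T)/\delta_j^2\rceil$. The total length is $T/2+O_n(T/\log T)$, which is at most $T$ for large $T$. In unused rounds, $r_t=f_t=0$.

**One stage.** Stage $j$ starts from an interior point $z_j$, with $z_0=0$. The compact set $\{s\in\mathcal S:s(z_j)=1\}$ spans the space of affine functions. Choose $s^0,\dots,s^n$ in this set with the largest absolute determinant. By Cramer's rule, every member of the set is a combination of them with coefficients in $[-1,1]$. This is a barycentric spanner [Awerbuch and Kleinberg, 2008].

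For each $i$, the adversary repeats the following round $m_j$ times. It announces $r_t=\beta s^i$ and draws $y_t\sim\mathrm{Bernoulli}(r_t(u))$. It reveals $f_t=-\log r_t$ if $y_t=1$, and $f_t=0$ otherwise. Both losses are 1-exp-concave.

Let $\hat s^i$ be the frequency of ones in these rounds, divided by $\beta$. The stage *succeeds* if $|\hat s^i-s^i(u)|\le\delta_j/(2n+2)$ for every $i$. After a failure, all remaining rounds are unused.

Let $\hat u_j\in K$ minimize $\max_i|\hat s^i-s^i(\cdot)|$, and put $z_{j+1}=(z_j+\hat u_j)/2$. All ties are broken by fixed rules. On success, the spanner property gives
$$|s(\hat u_j)-s(u)|\le\delta_js(z_j)\quad\text{for all }s\in\mathcal S.\tag{12}$$

**The moves are legal.** For $j<J$, (12) implies
$$\tfrac12s(u)\le s(z_{j+1})\le\tfrac12s(u)+\tfrac34s(z_j).$$
Use Lemma 2(a) for $j=0$ and then induction. In every stage that is played,
$$s(u)\le(n+1)s(z_j),\qquad s(z_j)\le2s(u)+(\tfrac34)^js(0).\tag{13}$$
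Hence $r_t(u)\le\beta(n+1)\le\varepsilon$. Moreover, on $K$,
$$0\le r_t\le\beta(n+1)s^i(0)\le\tfrac43\beta(n+1)\Lambda s^i(u)\le\tfrac43\varepsilon\Lambda\le\Lambda .$$

**The transcript is informative.** Let $F_j$ indicate that stage $j$ is played and fails. Hoeffding's inequality gives
$$\Pr(F_j=1)\le2(n+1)e^{-2m_j\varepsilon^2\delta_j^2/a_n}\le2(n+1)/T^2 .$$
Since $(J+1)(n+1)\le T$, all stages succeed with probability at least $1-2/T$. In that event, (13) and $(\frac34)^J\le\kappa$ give $s(z_J)\le4s(u)$. Then (12) shows that $u\in B_{4\delta_J}(\hat u_J)$.

Let $Y$ list all $y_t$ and $F_j$ in chronological order, with $y_t=0$ in unused rounds. Set $\hat u_J=0$ if the last stage is not reached. Then $\hat u_J$ is a function of $Y$. By (11), the event $u\in B_{4\delta_J}(\hat u_J)$ has probability at most $(20\delta_J)^n/N$ under the product of the laws of $u$ and $Y$. The data-processing inequality yields
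$$I(u;Y)\ge\Big(1-\frac2T\Big)\log\frac N{(20\delta_J)^n}-\log2.\tag{14}$$

**Information costs regret.** Condition on the part of $Y$ preceding a used round $t$. This determines $r_t$ and $w_t$. (For a randomized player, first fix its random seed.) Let $x=r_t(w_t)$ and $\theta=r_t(u)\in(0,\varepsilon]$, and let $\bar\theta$ be the conditional mean of $\theta$. The conditional expected regret against $u$ is
$$x-\bar\theta\log x-\bar\theta+\mathbb E[\theta\log\theta]\ \ge\ \mathbb E[\theta\log\theta]-\bar\theta\log\bar\theta .$$

Let $\mathrm H$ be the binary entropy function. The function $p\log p+(1-\varepsilon)\mathrm H(p)$ is convex on $(0,\varepsilon]$, because its second derivative is $\frac1p-\frac{1-\varepsilon}{p(1-p)}\ge0$. The last display is therefore at least
$$(1-\varepsilon)\big(\mathrm H(\bar\theta)-\mathbb E\,\mathrm H(\theta)\big).$$
Averaged over the past, this equals $(1-\varepsilon)I(u;y_t\mid\text{past})$.

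Since $\mathrm H(p)\le2\sqrt p$, the entropies of the flags $F_j$ sum to at most $2(J+1)\sqrt{2(n+1)}/T\le2$. The chain rule thus gives
$$\mathbb E\,\mathbf{Regret}\ge(1-\varepsilon)\big(I(u;Y)-2\big).$$
Finally,
$$\log\frac N{(20\delta_J)^n}=\frac n2\log T+\log N-\frac{3n}2\log\log T-O_n(1).$$
Substitute this in (14) and use $(1-\varepsilon)(1-2/T)\ge1-2\varepsilon$. The theorem follows once $T$ exceeds a constant depending only on $n$. ∎

On the simplex one may take $s^i(w)=w_i/z_{j,i}$. Each regularizer is then a weighted group norm with the single group $\{i\}$. Up to an additive constant, each loss is a portfolio loss whose market vector is a coordinate vector or the all-ones vector. Hence the lower bound already holds in the setting of Corollary 2.

## 3 Examples

We now evaluate the bounds for polytopes and balls.

**Corollary 3.** *For every polytope $K$, uniformly in $\Lambda\in[2,\infty]$ as $T\to\infty$,*
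$$\alpha V_T(K,\Lambda)=\frac n2\log T+n\log\min\{T,\log\Lambda\}+O_K(\log\log T).$$

*Proof.* We have $(1-\kappa)K=\{x:s(x)\ge\kappa s(0)\text{ for all }s\in\mathcal S\}$. For $n+1\le\Lambda<\infty$, Lemma 2(a) shows that this set is the $d$-ball of radius $\log\Lambda$ about $0$.

Bernig [2009] proved that the interior of an $n$-dimensional polytope, with its Hilbert metric, is bi-Lipschitz equivalent to an $n$-dimensional normed space. Hence $N_K(\Lambda)=\Theta_K(\log^n\Lambda)$. By (6), this also holds for $2\le\Lambda<n+1$.

Theorems 1 and 2 give the upper bound. For the lower bound, apply Theorem 3 with size $\min\{\Lambda,\exp(T/\log^4T)\}$. ∎

For the Euclidean ball with $n\ge2$, the metric $d_H$ is the Klein model of hyperbolic space. The set $(1-\kappa)K$ is a hyperbolic ball of radius $\frac12\log(2\Lambda-1)$. Its hyperbolic volume, and hence $N_K(\Lambda)$, is $\Theta_n(\Lambda^{(n-1)/2})$. Without a size restriction, sublinear regret is impossible.

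**Proposition 1.** *If $K$ is the unit ball and $n\ge2$, then $\alpha V_T(K,\infty)\ge0.11\,T$.*

*Proof.* The adversary keeps an arc of a great circle, initially a half circle. If the arc has an endpoint $a$ and length $\ell$, let
$$s(w)=\frac{4(1-\langle a,w\rangle)}{1-\cos\ell}.$$
Then $s\in\mathcal S$, and $s$ increases from 0 to 4 along the arc. The adversary announces $r_t=\frac14\max\{s-1,0\}$. With probability $\frac14$ it reveals $f_t=-\log s$ and keeps the subarc where $s\ge2$. Otherwise it reveals $f_t=0$ and keeps the subarc where $s\le1$.

With $x=s(w_t)$, the player's expected cost is $\frac14(\max\{x-1,0\}-\log x)\ge0$. A point of the final arc pays at most $\frac14-\log2<-0.44$ in each round of the first kind, and nothing in the other rounds. ∎

**Table 1.** Leading terms of $\alpha V_T(K,\Lambda)$ for a fixed domain.

| Domain | $\log\Lambda\le T/\log^4T$ | $\Lambda=\infty$ |
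|---|---|---|
| Polytope | $\frac n2\log T+n\log\log\Lambda$ | $\frac{3n}2\log T$ |
| Ball, $n\ge2$ | $\frac n2\log T+\frac{n-1}2\log\Lambda$ | $\Omega(T)$ |

## 4 Conclusions

We determined the leading term of the minimax regret for exp-concave losses with announced, changing regularizers, with no bound on the gradients. This answers the question of Uziel and El-Yaniv [2016] about changing groupings. With bounded weights, regrouping every day leaves the optimal term $\frac n2\log T$ of unregularized portfolio selection unchanged. With unrestricted weights, that term exactly triples.

These results concern regret rather than computation. Unlike a Newton step, our procedures are not claimed to run in time polynomial in $n$, and Theorem 2 uses about $T^{3n/2}$ experts. It would be useful to know what an efficient procedure can achieve when $\Lambda=\infty$, and which bodies other than polytopes then admit logarithmic regret. We have also left transaction costs and empirical evaluation aside.
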